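# Minimax Decoding from 1-Bit Compressive Measurements of Unknown Quality over Networks

Claude

*Autonomous unpublished manuscript*

*Abstract:* Least squares decoders for 1-bit compressive sensing (CS) over networks have error of order $(s\log p/N)^{1/2}$ divided by the average gain of the sensors. We show that this can exceed the minimax error by a polynomial factor, and we determine the minimax error for Gaussian sensing vectors. It is an explicit function of the gains and noise levels. A polynomial-time decentralized algorithm attains it without knowing these quantities, the noise distributions, or the sensing covariance, and the dimension may exceed the total sample size. In the high-dimensional regime where least squares gives a rough initial direction, our upper and lower bounds agree up to constants. The exception is a narrow range of sensor strengths, where they agree up to a logarithmic factor in the local sample size. In particular, let $M$ noiseless sensors be hidden among $m$ sensors, each taking $n$ measurements, with $k\asymp s\log(ep/s)$ and $k\le M\le m/2$. The minimax error is then $n^{-1}\min\{(k/M)^{2/3},km/M^2\}$, whereas it is $k/(nM)$ when their positions are known.

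*Key words and phrases:* Adaptation, decentralized estimation, heterogeneity, minimax rate, Stein's lemma.

## 1. Introduction

In 1-bit compressive sensing (CS), a sparse signal is recovered from the signs of its linear measurements (Boufounos and Baraniuk, 2008). The sensors are cheap and can be deployed in large numbers, but their quality is uneven. Decoding then faces three difficulties.

1. *Unequal Quality:* A few accurate sensors may carry most of the information, and equal weighting dilutes them.
2. *Unverifiable Quality:* From $n$ signs, a sensor cannot distinguish a noise level of order $1/n$ from no noise. The difference matters once the network seeks an accuracy finer than $1/n$.
3. *Scarce Local Data:* A node may hold far too few measurements to estimate the signal, which it needs in order to assess itself.

A typical example is a monitoring network in which some units remain calibrated, others have degraded or failed, and no record says which are which.

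Following Chen, Zhu and Zhu (to appear), we let node $j$ hold $n$ independent observations from

$$Y_j=\xi_j\,\mathrm{sign}(\mathbf x_j^{\mathrm T}\boldsymbol\beta^\dagger+\varepsilon_j),\qquad j=1,\dots,m. \tag{1.1}$$

The nodes are independent, and so are $\mathbf x_j,\varepsilon_j,\xi_j$. The flip $\xi_j\in\{\pm1\}$ equals $1$ with probability $q_j$. The noise has mean zero, variance $\sigma_j^2\ge0$, and an otherwise arbitrary distribution. The signal $\boldsymbol\beta^\dagger\in\mathbb R^p$ is an $s$-sparse unit vector, and $N=mn$.

Theorem 1 of Chen, Zhu and Zhu assumes $p<n$. It estimates $\bar\kappa\boldsymbol\beta^\dagger$ with error $O_p\{(s\log p/N)^{1/2}\}$ plus a geometrically decaying term, where $\bar\kappa$ is the average gain defined in Section 2.1. The resulting error for the direction is $(s\log p/N)^{1/2}/|\bar\kappa|$.

Other related work falls into three groups.

1) *Distributed Learning:* Chen and Zhu (2023) treat (1.1) with a central node, building on the least squares (LS) decoder of Huang et al. (2018). Maros et al. (2022) solve high-dimensional linear regression over networks. Cai, Chakraborty and Kpotufe (2026) obtain sharp rates for subspaces shared by classification tasks. None of these rates is faster than $N^{-1/2}$.

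2) *Fast Rates for One Source:* Faster rates are known under bounded label noise (Massart and Nédélec, 2006). For sparse probit and logistic models, Matsumoto and Mazumdar (2025) attain them in polynomial time, up to logarithms. These results concern identically distributed measurements.

3) *Unknown Variances:* For unquantized data, Liang and Yuan (2020) and Compton and Valiant (2024) study mean estimation when an unknown subset of the observations is accurate, and show that not knowing the subset has a polynomial price. Compton and Schramm (2026) study the regression analogue. Our parameter classes, and the idea of hiding accurate sources among noisier ones, are modeled on this literature.

To our knowledge, the minimax rate for (1.1) with unknown, unequal sensors has not been determined. We make three contributions.

- *An Adaptive Decoder:* We give a decentralized algorithm that solves $O(\log\log N)$ sparse LS problems with reweighted responses. It needs $n\gtrsim\log N$ in place of $n>p$.
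- *A Sharper Error Bound:* For Gaussian sensing vectors, its error is bounded by an explicit function of the quality of all sensors. The bound never exceeds the LS rate and can be polynomially smaller.
- *A Matching Lower Bound:* This function is the minimax rate over networks that contain a prescribed collection of sensors at unknown positions.

Several of our tools are borrowed. Lemma 1 is a weighted average derivative identity (Stein, 1981; Powell, Stock and Stoker, 1989). Localizing near the current decision boundary goes back to Balcan, Broder and Zhang (2007), and X. Chen et al. (2022) use shrinking bandwidths for distributed binary response models. The square-root recursion for the error also appears in Matsumoto and Mazumdar (2025). Our lower bound uses permutation mixtures, for which Han and Niles-Weed (2024) develop a general theory. The new ingredients are a screening rule under which the sensors that dilute the accurate ones must supply information of their own, and an information bound showing that this tradeoff is unavoidable.

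Section 2 presents the method and Section 3 its guarantees. Section 4 works out examples, and Section 5 concludes. Proofs are in the Supplementary Material after the references.

Throughout,

$$L=\log N,\qquad k=s\log(ep/s)+\log N.$$

The term $\log N$ pays for the confidence level $1-1/N$. Constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on the constants in Assumption (A3). The operator $\mathcal T_s$ keeps the $s$ entries of largest magnitude. We write $[x]=\mathrm{sign}(x)2^{\lfloor\log_2|x|\rfloor}$, with $[0]=0$.

## 2. Adaptive 1-Bit Compressive Sensing over Networks

### 2.1 A localized least squares approach

We use two assumptions on the sensing vectors. The second implies the first.

(A1) Each $\mathbf x_j$ has mean zero and covariance $\boldsymbol\Sigma$, and $E(\mathbf x_j\mid\mathbf x_j^{\mathrm T}\boldsymbol\beta^\dagger)$ is linear in $\mathbf x_j^{\mathrm T}\boldsymbol\beta^\dagger$.

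(A1′) Each $\mathbf x_j$ follows $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$.

The matrix $\boldsymbol\Sigma$ is unknown, with eigenvalues in $[c_0^{-1},c_0]$. Under (A1),

$$E(Y_j\mathbf x_j)=\kappa_j\boldsymbol\Sigma\boldsymbol\beta^\dagger$$

for a scalar $\kappa_j$ with $\kappa_j^2\le c_0$ (Li and Duan, 1989). We call $\kappa_j$ the *gain*. For standard Gaussian sensing vectors and Gaussian noise, $\kappa_j=(2q_j-1)\{\pi(1+\sigma_j^2)/2\}^{-1/2}$. We take $\bar\kappa=m^{-1}\sum_j\kappa_j$ to be positive; if it is negative, the target is $-\boldsymbol\beta^\dagger$.

Let $\tau_j$ be any number in $[\min(\sigma_j,1),1]$. To emphasize measurements near the decision boundary, we use the windows

$$\psi_h(t)=\exp\{-(h^{-2}-1)t^2/2\},\qquad 0<h\le1.$$

**Lemma 1.** Assume (A1′). Let $\mathbf b$ be a unit vector with $|\mathbf b-\boldsymbol\beta^\dagger|_2\le r\le1/(2c_0^2)$. Put $t=\mathbf x_j^{\mathrm T}\mathbf b$ and $Z_h=Y_jt\psi_h(t)/h^2$. There are numbers $\mu_j(h)$ such that

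$$E\{Y_j\psi_h(t)\mathbf x_j\}=\boldsymbol\Sigma\big(\mu_j(h)\boldsymbol\beta^\dagger+E\{Y_j\psi_h'(t)\}\mathbf b\big),\qquad EZ_h=\lambda_h\mu_j(h), \tag{2.1}$$

where $\lambda_h\in[1/(2c_0^2),c_0^2]$ does not depend on $j$. Moreover, $\mu_j(h)=\vartheta_{jh}\kappa_j$ with $0\le\vartheta_{jh}\le1$, and $\vartheta_{jh}\ge e^{-c_0^2}$ whenever $h\ge\max(\tau_j,r)$.

The case $h=1$ is the usual LS identity. Narrowing the window to $h\ge\max(\tau_j,r)$ preserves the order of the signal and reduces the variance to order $h$. The statistic $Z_h$ measures how much signal remains.

### 2.2 Sparse least squares over networks

The nodes interact only by computing sums. Fix a breadth-first spanning tree of a network of diameter $\Delta$. Each node sends to each tree neighbor its own vector plus those received from its other tree neighbors. Within $2\Delta$ rounds, every node knows the total.

Let $\widehat{\boldsymbol\Sigma}$ and $\mathbf U_0$ be the network averages of $\mathbf x\mathbf x^{\mathrm T}$ and $Y\mathbf x$ over the first $\lceil n/2\rceil$ measurements of every node. For $\mathbf U\in\mathbb R^p$, let $\mathrm{LS}(\mathbf U)$ be the result of $\lceil8c_0^2L\rceil$ steps of iterative hard thresholding (Jain, Tewari and Kar, 2014), started at zero:

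$$\mathbf v\leftarrow\mathcal T_{s'}\{\mathbf v-(\widehat{\boldsymbol\Sigma}\mathbf v-\mathbf U)/(2c_0)\},\qquad s'=\min(p,\lceil128c_0^4s\rceil).$$

Each step takes one network sum. Below, $K_1,\dots,K_4$ are sufficiently large constants. The initial estimate and its error radius are

$$\mathbf z_0=\mathcal T_s\{\mathrm{LS}(\mathbf U_0)\},\quad\mathbf b_0=\frac{\mathbf z_0}{|\mathbf z_0|_2},\quad r_0=\max\Big\{\frac1N,\frac{K_1(k/N)^{1/2}}{|\mathbf z_0|_2}\Big\}. \tag{2.2}$$

### 2.3 Screening and reweighting

Node $j$ computes the average $\widehat\kappa_j$ of $Y\mathbf x^{\mathrm T}\mathbf b_0$ over its next $\lfloor n/4\rfloor$ measurements. If $n\widehat\kappa_j^2\ge K_2L$, it takes the *label* $\gamma=[\widehat\kappa_j]$. Otherwise it has no label.

A *stage* updates a pair $(\mathbf b,r)$ using three fresh batches of $n'$ measurements per node. Let $\mathcal H=\{1,1/2,1/4,\dots\}\cap[r,1]$ and $t=\mathbf x^{\mathrm T}\mathbf b$.

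*Screening (first batch).* Let $h_\gamma$ be the smallest $h\in\mathcal H$ with $n'\gamma^2h\ge K_3$, or $1$ if there is none. A node with label $\gamma$ runs one test for each $h\in\mathcal H$ with $h_\gamma\le h<1$. The test averages $Z_h/\gamma$ over $\lfloor n'(h_\gamma/h)^{1/2}/4\rfloor$ measurements, and is passed if the average is at least $\theta=e^{-c_0^2}/(8c_0^3)$. These sample sizes sum to less than $n'$, and different tests use disjoint data. For $h\in\mathcal H$, let $S_\gamma(h)$ contain the nodes with label $\gamma$ that pass all their tests of bandwidth at least $h$.

*Weighting (second batch).* The *cells* $a=(G,h)$ are the pairs $(S_\gamma(h),h)$ with $S_\gamma(h)\neq\emptyset$, together with the pairs $(\{1,\dots,m\},h)$, for $h\in\mathcal H$. Let $\bar Z_a$ be the average of $Z_h$ over the measurements of the nodes in $G$, clipped to $[-c_0^3,c_0^3]$. Set

$$\Psi_j(t)=\sum_{a:\,j\in G}\frac{\bar Z_a}{h}\psi_h(t),\qquad W^2=\sum_a\frac{n'|G|\bar Z_a^2}{h}+\frac k{r^2}.$$

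*Regression (third batch).* Summing over the third batches of all nodes, compute $\mathbf U=\sum Y\Psi_j(t)\mathbf x$ and $V=\sum Y\Psi_j'(t)$. Set

$$\mathbf z=\mathcal T_s\{\mathrm{LS}(\mathbf U)-V\mathbf b\},\qquad r'=\max\{1/N,\ K_4Wk^{1/2}/|\mathbf z|_2\}.$$

If $r'<r$, the stage returns $(\mathrm{sign}(\mathbf z^{\mathrm T}\mathbf b)\mathbf z/|\mathbf z|_2,\ r')$. Otherwise it returns $(\mathbf b,r)$.

**Algorithm 1** Adaptive decentralized 1-bit CS.

**Input:** The local data, $s$, $c_0$, and the number of stages $T$.

1. Compute $(\mathbf b_0,r_0)$ by (2.2), and then the labels.
2. For $\ell=1,\dots,T$, obtain $(\mathbf b_\ell,r_\ell)$ from $(\mathbf b_{\ell-1},r_{\ell-1})$ by one stage with $n'=\lfloor n/\{24(T-\ell+1)^2\}\rfloor$.

**Output:** $\mathbf b_T$ and $r_T$ at every node.

The algorithm runs in polynomial time and uses $O(T\Delta L)$ rounds, with messages of $O(p+L^2)$ numbers.

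## 3. Theoretical Results

Let $C_0$ be a sufficiently large constant, chosen after $K_1,\dots,K_4$.

(A2) The network is connected.

(A3) The sensing vectors have bounded sub-Gaussian norm, and the eigenvalues of $\boldsymbol\Sigma$ lie in $[c_0^{-1},c_0]$.

(A4) $N\bar\kappa^2\ge C_0k$.

(A5) $n\ge C_0\log N$.

Assumption (A4) says that the LS error bound for the direction is below a small constant. Assumption (A5) guarantees that all batches are nonempty and fit within the $n$ local measurements. Both allow $p\gg N$.

We begin with the initial estimate. The following result, proved by standard arguments, gives the LS rate without the restriction $p<n$.

**Proposition 1.** Under (A1)–(A4), with probability at least $1-CN^{-3}$,

$$|\mathbf z_0-\bar\kappa\boldsymbol\beta^\dagger|_2\le C(k/N)^{1/2},\qquad|\mathbf b_0-\boldsymbol\beta^\dagger|_2\le r_0\le C\{k/(N\bar\kappa^2)\}^{1/2}.$$

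Define the *grade* $g_j=|[\kappa_j]|$ and the *strength* $\nu_j=ng_j^2$ of node $j$. Roughly, $1/\nu_j$ is the smallest noise level that the node can detect by itself. A threshold $\Lambda\ge1$ divides the nodes into three kinds:

- *weak* nodes, $A_0=\{j:\nu_j\le\Lambda\}$;
- *resolved* nodes, $R=\{j:\nu_j>\Lambda,\ \tau_j>1/\nu_j\}$;
- *unresolved* nodes, grouped as $A_\nu=\{j:\nu_j=\nu,\ \tau_j\le1/\nu\}$ for $\nu>\Lambda$.

For $r>0$ and a set $B$ of nodes, put

$$Q_r(B)=\Big\{\sum_{j,l\in B}\frac{(\nu_j\nu_l)^{1/2}}{\tau_j+\tau_l+r}\Big\}^{1/2},\qquad\eta_\nu=\frac{\nu}{r+1/\nu}.$$

The *usable information* at accuracy $r$ is

$$J_\Lambda(r)=\sum_{j\in R}\frac{\nu_j}{\tau_j+r}+\sum_{\nu>\Lambda}\eta_\nu^{1/2}Q_r(A_\nu)+\frac1m\Big\{Q_r(A_0)+\sum_{\nu>\Lambda}Q_r(A_\nu)\Big\}^2. \tag{3.1}$$

The function $rJ_\Lambda(r)$ is continuous and nondecreasing, so there is a unique $\rho_\Lambda$ with

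$$\rho_\Lambda^2J_\Lambda(\rho_\Lambda)=k.$$

If $J_\Lambda\equiv0$, we set $\rho_\Lambda=\infty$. We define $\rho_{\rm or}$ in the same way from the oracle information $I(r)=\sum_j\nu_j/(\tau_j+r)$.

**Theorem 1.** Assume (A1′), (A2)–(A5), and $q_j\ge1/2$ for all $j$. Let $\Lambda\ge C_0L$ and $1\le T\le\lceil\log_2L\rceil$. With probability at least $1-1/N$,

$$|\mathbf b_T-\boldsymbol\beta^\dagger|_2\le r_T\le C\min\Big\{N^{2^{-T}}\rho_\Lambda,\ \Big(\frac{k}{N\bar\kappa^2}\Big)^{1/2}\Big\}.$$

In particular, $T=\lceil\log_2L\rceil$ gives error $O(\rho_\Lambda)$ in $O(\Delta\log N\log\log N)$ rounds. For arbitrary $q_j\in[0,1]$, the same holds with $Q_r(A_0)$ deleted from (3.1).

The algorithm uses neither $\Lambda$ nor any $\kappa_j$ or $\tau_j$, and its output $r_T$ is a confidence radius computed from the data.

We turn to optimality. A *specification* $\mathcal A$ is a list of $M\le m/2$ pairs $(g_i,\tau_i)$ with $g_i\in\{1/2,1/4,\dots\}$ and $\tau_i\in[0,1]$. Let $\mathcal P(\mathcal A)$ consist of all models (1.1) with $\mathbf x_j\sim\mathcal N(\mathbf 0,\mathbf I)$ and all $q_j\ge1/2$ that contain $M$ distinct nodes, the $i$th of which has grade $g_i$ and $\min(\sigma,1)\le\tau_i$. The other nodes are arbitrary. The quantities $\rho_\Lambda(\mathcal A)$ and $\rho_{\rm or}(\mathcal A)$ are computed from the list alone, keeping the factor $1/m$ in (3.1).

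**Theorem 2.** Suppose $2\le s\le p/4$ and $s\log(ep/s)\ge\log N\ge C$. For every specification $\mathcal A$ and every estimator $\widehat{\boldsymbol\beta}$ based on the pooled data,

$$\sup_{\mathcal P(\mathcal A)}\mathbb P\big(|\widehat{\boldsymbol\beta}-\boldsymbol\beta^\dagger|_2\ge c\min\{\rho_1(\mathcal A),1\}\big)\ge1/2.$$

If the estimator is told the flip probability and noise distribution of every node, the same holds with $\rho_{\rm or}(\mathcal A)$ in place of $\rho_1(\mathcal A)$.

**Corollary 1.** Assume the conditions of Theorem 2, (A2), (A5), and $n(\sum_ig_i)^2/m\ge C_0k$.

(a) If no entry of $\mathcal A$ has strength in $(1,C_0L]$, the minimax error over $\mathcal P(\mathcal A)$ is of exact order $\min\{\rho_1(\mathcal A),1\}$, and Algorithm 1 attains it.

(b) For every $\mathcal A$, Algorithm 1 attains this order when given $O(n\log N)$ measurements per node.

The restriction in (a) concerns only the listed sensors. The remaining nodes may have any strength.

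## 4. Worked Examples

### 4.1 Effect of noise level

Let $\mathcal A$ contain $M$ copies of $(g,\tau)$, with $\nu=ng^2>C_0L$. Put $x=k/(M\nu)$ and $y=mx/M$. If $\tau>1/\nu$, then $J_1(r)\asymp M\nu/(\tau+r)$. Otherwise,

$$J_1(r)\asymp\frac{M\nu}{\{(\tau+r)(r+1/\nu)\}^{1/2}}+\frac{M^2\nu}{m(\tau+r)}.$$

Solving $r^2J_1(r)=k$ gives, in both cases,

$$\rho_1\asymp\min\big\{x+(x\tau)^{1/2}+x^{2/3}\nu^{-1/3}+x^{1/2}(\tau/\nu)^{1/4},\ \ y+(y\tau)^{1/2}\big\}. \tag{4.1}$$

If the positions of the $M$ sensors are known, Algorithm 1 can be run on their data alone. This gives $x+(x\tau)^{1/2}\asymp\rho_{\rm or}$, which is optimal by Theorem 2.

### 4.2 Effect of network size

Take $g=1/2$, $\tau=0$ and $M\ge k$. This class includes networks with $M$ perfect sensors. The table compares (4.1) with other rates. Its first two rows are evaluated when the other nodes return fair coin flips. Its last column takes $k$ polylogarithmic and omits logarithms.

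| Rate | Order | $m=n$, $M=n^{3/5}$ |
|---|---|---|
| LS bound, as in Chen, Zhu and Zhu | $(km/n)^{1/2}/M$ | $n^{-3/5}$ |
| Fast one-source rate $k/(N\bar\kappa^2)$ at the average flip probability | $km/(nM^2)$ | $n^{-6/5}$ |
| **Algorithm 1 (minimax)** | $n^{-1}\min\{(k/M)^{2/3},km/M^2\}$ | $n^{-7/5}$ |
| Known positions | $k/(nM)$ | $n^{-8/5}$ |

The price of unknown positions is therefore of order $\min\{m/M,(M/k)^{1/3}\}$. Within the range of Corollary 1, it stops growing once $m$ exceeds $M(M/k)^{1/3}$.

The exponent has a simple explanation. If $D$ nodes survive screening, they supply information of order $Dn^2$ at bandwidth $1/n$. They also dilute the information of the noiseless sensors to $M^2n/(Dr)$. Whatever $D$ is, the sum is at least of order $Mn^{3/2}r^{-1/2}$.

## 5. Conclusion

We have replaced the LS rate for heterogeneous 1-bit CS by a rate that is minimax over networks containing any prescribed collection of sensors, in the sense of Corollary 1. It is attained without a central node or knowledge of sensor quality.

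Some questions remain open. Theorem 1 requires Gaussian sensing vectors, and under the linearity condition alone we prove only Proposition 1. For strengths between $1$ and $C_0\log N$, a logarithmic gap in the local sample size remains. We have not treated support recovery or the regime in which (A4) fails. Our constants are conservative, and we have not studied the algorithm numerically.

## References

Bakry, D., I. Gentil, and M. Ledoux (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Balcan, M.-F., A. Broder, and T. Zhang (2007). Margin based active learning. In *Conference on Learning Theory*.

Boucheron, S., G. Lugosi, and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Boufounos, P. T. and R. G. Baraniuk (2008). 1-bit compressive sensing. In *Conference on Information Sciences and Systems*.

Cai, T., A. Chakraborty, and S. Kpotufe (2026). The geometry of multitask learning: Sharp rates for shared subspace estimation. arXiv:2610.40713.

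Chen, C. and L. Zhu (2023). Distributed decoding from heterogeneous 1-bit compressive measurements. *Journal of Computational and Graphical Statistics 32*, 884–894.

Chen, C., L. Zhu, and Z. Zhu (to appear). Efficient decoding from heterogeneous 1-bit compressive measurements over networks. *Statistica Sinica*. doi:10.5705/ss.202024.0329.

Chen, X., W. Jing, W. Liu, and Y. Zhang (2022). Distributed estimation and inference for semi-parametric binary response models. arXiv:2210.08393.

Compton, S. and T. Schramm (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Compton, S. and G. Valiant (2024). Near-optimal mean estimation with unknown, heteroskedastic variances. In *Symposium on Theory of Computing*.

Han, Y. and J. Niles-Weed (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

Huang, J., Y. Jiao, X. Lu, and L. Zhu (2018). Robust decoding from 1-bit compressive sampling with ordinary and regularized least squares. *SIAM Journal on Scientific Computing 40*, A2062–A2086.

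Jain, P., A. Tewari, and P. Kar (2014). On iterative hard thresholding methods for high-dimensional M-estimation. In *Advances in Neural Information Processing Systems*.

Li, K.-C. and N. Duan (1989). Regression analysis under link violation. *The Annals of Statistics 17*, 1009–1052.

Liang, Y. and H. Yuan (2020). Learning entangled single-sample Gaussians in the subset-of-signals model. In *Conference on Learning Theory*.

Maros, M., G. Scutari, Y. Sun, and G. Cheng (2022). Decentralized sparse linear regression via gradient-tracking: Linear convergence and statistical guarantees. arXiv:2201.08507.

Massart, P. (2007). *Concentration Inequalities and Model Selection*. Springer.

Massart, P. and É. Nédélec (2006). Risk bounds for statistical learning. *The Annals of Statistics 34*, 2326–2366.

Matsumoto, N. and A. Mazumdar (2025). Learning sparse generalized linear models with binary outcomes via iterative hard thresholding. arXiv:2502.18393.

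Powell, J. L., J. H. Stock, and T. M. Stoker (1989). Semiparametric estimation of index coefficients. *Econometrica 57*, 1403–1430.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *The Annals of Statistics 9*, 1135–1151.

# Supplementary Material

We write $\boldsymbol\beta=\boldsymbol\beta^\dagger$ and $|\cdot|=|\cdot|_2$ for vectors, and $\phi_\omega$ for the $\mathcal N(0,\omega^2)$ density. Two standard inequalities are used repeatedly (Boucheron, Lugosi and Massart, 2013, Theorems 2.10 and 2.14).

*Bernstein's inequality.* If independent $X_i$ satisfy $\sum_iE|X_i|^d\le d!\,vb^{d-2}/2$ for all integers $d\ge2$, then $|\sum_i(X_i-EX_i)|\le(2vx)^{1/2}+bx$ with probability at least $1-2e^{-x}$.

*The association inequality.* A nonincreasing and a nondecreasing function of one real random variable have nonpositive covariance.

## A. Proofs of Lemma 1 and Proposition 1

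**Proof of Lemma 1.** Let $\omega^2=\boldsymbol\beta^{\mathrm T}\boldsymbol\Sigma\boldsymbol\beta$, $\omega_b^2=\mathbf b^{\mathrm T}\boldsymbol\Sigma\mathbf b$, and $\chi_h(e)=E\{\psi_h(t)\mid\mathbf x^{\mathrm T}\boldsymbol\beta=-e\}$. Condition on $(\xi_j,\varepsilon_j)$ and integrate by parts in $\mathbf x$. Since the sign function has a single jump, of size $2$, the first identity in (2.1) holds with

$$\mu_j(h)=2(2q_j-1)E\{\phi_\omega(\varepsilon_j)\chi_h(\varepsilon_j)\}.$$

Multiply that identity by $\mathbf b^{\mathrm T}$ and use $\psi_h'(t)=-(h^{-2}-1)t\psi_h(t)$. This gives the second identity, with

$$\lambda_h=\frac{\mathbf b^{\mathrm T}\boldsymbol\Sigma\boldsymbol\beta}{h^2+\omega_b^2(1-h^2)}.$$

The denominator lies in $[c_0^{-1},c_0]$. The numerator lies in $[1/(2c_0),c_0]$, because it is at least $c_0^{-1}-c_0r$.

Since $\mu_j(1)=\kappa_j$, we have $\vartheta_{jh}=E^*\chi_h(\varepsilon_j)\in[0,1]$, where $E^*$ tilts the distribution of $\varepsilon_j$ by $\phi_\omega$. Clearly $\vartheta_{j1}=1$. Suppose $\max(\tau_j,r)\le h<1$, so that $\sigma_j\le h$. By association, $E^*\varepsilon_j^2\le\sigma_j^2$. Gaussian conditioning gives $E(t^2\mid\mathbf x^{\mathrm T}\boldsymbol\beta=-e)\le c_0^2e^2+c_0r^2$. Jensen's inequality now yields

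$$\vartheta_{jh}\ge\exp\{-(c_0^2\sigma_j^2+c_0r^2)/(2h^2)\}\ge e^{-c_0^2}.\qquad\square$$

Let $|\mathbf w|_*=\max_{|F|\le3s'}|\mathbf w_F|$. The unit spheres of all coordinate subspaces of dimension at most $4s'$ have $1/4$-nets of total size $e^{Ck}$. Assumption (A4) gives $N\ge C_0k/c_0$. Bernstein's inequality on these nets therefore shows that, with probability at least $1-N^{-3}$,

$$\max_{|F|\le4s'}\|(\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma)_{F\times F}\|_{\rm op}\le C(k/N)^{1/2}\le1/(2c_0). \tag{A.1}$$

**Lemma 2.** On the event (A.1), for every $\mathbf U$ and every $2s$-sparse $\mathbf v$,

$$|\mathrm{LS}(\mathbf U)-\mathbf v|\lesssim|\mathbf U-\boldsymbol\Sigma\mathbf v|_*+(k/N)^{1/2}|\mathbf v|.$$

*Proof.* Put $\delta=1/(8c_0^2)$ and $S=\mathrm{supp}(\mathbf v)$. For any $\mathbf w$, let $F$ be the set kept by $\mathcal T_{s'}$. If $s'<p$, then

$$|\mathbf w_{S\setminus F}|^2\le\frac{|S\setminus F|}{|F\setminus S|}|\mathbf w_{F\setminus S}|^2\le\frac{2s}{s'}|(\mathbf w-\mathbf v)_F|^2.$$

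Since $\mathcal T_{s'}\mathbf w-\mathbf v=(\mathbf w-\mathbf v)_{F\cup S}-\mathbf w_{S\setminus F}$, we get $|\mathcal T_{s'}\mathbf w-\mathbf v|\le(1+\delta)|(\mathbf w-\mathbf v)_{F\cup S}|$. This is trivial if $s'=p$.

By (A.1), principal submatrices of $\mathbf I-\widehat{\boldsymbol\Sigma}/(2c_0)$ of size at most $3s'$ have norm at most $1-2\delta$. The distances $e_i$ from the iterates to $\mathbf v$ thus obey

$$e_{i+1}\le(1-\delta)e_i+|\mathbf U-\widehat{\boldsymbol\Sigma}\mathbf v|_*.$$

The final distance is at most $|\mathbf v|/N+|\mathbf U-\widehat{\boldsymbol\Sigma}\mathbf v|_*/\delta$. Another application of (A.1) finishes the proof. $\square$

We also use two elementary facts. For any scalar $\Gamma$, any $\mathbf w$, and any $\mathbf z\ne\mathbf 0$,

$$|\mathcal T_s\mathbf w-\Gamma\boldsymbol\beta|\le2|\mathbf w-\Gamma\boldsymbol\beta|,\qquad\Big|\frac{\mathbf z}{|\mathbf z|}-\mathrm{sign}(\Gamma)\boldsymbol\beta\Big|\le\frac{2|\mathbf z-\Gamma\boldsymbol\beta|}{|\mathbf z|}. \tag{A.2}$$

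**Proof of Proposition 1.** The vectors $Y\mathbf x$ are sub-Gaussian and $E\mathbf U_0=\bar\kappa\boldsymbol\Sigma\boldsymbol\beta$. The same nets give $|\mathbf U_0-\bar\kappa\boldsymbol\Sigma\boldsymbol\beta|_*\lesssim(k/N)^{1/2}$ with probability at least $1-N^{-3}$. Lemma 2 and (A.2) give the first claim. By (A4), $|\mathbf z_0|\ge\bar\kappa/2$, and (A.2) gives the second claim for large $K_1$. $\square$

## B. Proof of Theorem 1

We work on the events of (A.1) and Proposition 1. By (A4), $r_0\le1/(2c_0^2)$.

Given $\mathbf b_0$, the mean of $\widehat\kappa_j$ is $\kappa_j\mathbf b_0^{\mathrm T}\boldsymbol\Sigma\boldsymbol\beta$. With probability at least $1-mN^{-3}$, every $\widehat\kappa_j$ is within $C(L/n)^{1/2}$ of its mean. For large $K_2$, this deviation is at most $|\widehat\kappa_j|/2$ at labeled nodes. Hence

$$1/(2c_0)\le\kappa_j/\gamma\le6c_0\quad\text{whenever node $j$ has label }\gamma. \tag{B.1}$$

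It follows that $|\gamma|\le C$ and that there are $O(L)$ labels. For large $C_0$, every node that is not weak has a label. We work on this event as well.

Fix a stage and condition on all earlier data. Suppose its input satisfies $|\mathbf b-\boldsymbol\beta|\le r$ with $1/N\le r\le r_0$, and denote its output by $(\mathbf b_+,r_+)$. Put $\alpha=n'/n$. Define vectors indexed by the cells $a=(G,h)$:

$$u_a=\Big(\frac{n'}{|G|h}\Big)^{1/2}\sum_{j\in G}\mu_j(h),\qquad\widehat u_a=\Big(\frac{n'|G|}{h}\Big)^{1/2}\bar Z_a.$$

Thus $W^2=|\widehat{\mathbf u}|^2+k/r^2$.

The density of $t$ is bounded. For $h\le1/2$, we have $|t\psi_h(t)|\le Ch$ and $E\{t^2\psi_h^2(t)\}\le Ch^3$, while $\psi_1\equiv1$. Consequently, for all $h\in\mathcal H$ and integers $d\ge2$,

$$E\psi_h(t)\le Ch,\quad\|\psi_h'\|_\infty\le C/h,\quad E\psi_h'(t)^2\le C/h,\quad E|Z_h|^d\le d!\,C^dh^{1-d}. \tag{B.2}$$

By Bernstein's inequality, an average of $n''$ independent variables $Z_h$ deviates from its mean by $x$ or more with probability at most

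$$2\exp\{-cn''h\min(x^2,x)\}. \tag{B.3}$$

### B.1 Accuracy of one stage

**Lemma 3.** With conditional probability at least $1-CN^{-3}$,

$$|\mathbf b_+-\boldsymbol\beta|\le r_+\le r,\qquad r_+^2|\mathbf u|^2\lesssim k.$$

*Proof.* *Step 1: the weights.* Condition on the first batch. The mean of $Z_h$ lies in the clipping interval, so clipping can only reduce the deviation, and it bounds the deviation by $2c_0^3$. By (B.3), the variable $X_a=h(\widehat u_a-\lambda_hu_a)$ satisfies $E\exp(cX_a^2)\le2$.

For fixed $h$, the $O(L)$ sets $S_\gamma(h)$ are disjoint, so their $X_a$ are independent. Markov's inequality bounds the sum of their squares by $CL$ with probability at least $1-N^{-4}$. The same bound holds for the cell containing all nodes. Summing over $h\in\mathcal H$ with weights $h^{-2}$ gives, with probability at least $1-CN^{-3}$,

$$\sum_a(\widehat u_a-\lambda_hu_a)^2\lesssim L/r^2. \tag{B.4}$$

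*Step 2: the regression.* Condition also on the second batch. Write $\Psi_j=\sum_hw_{jh}\psi_h$, and put $\bar\Psi_j=\sum_h|w_{jh}|\psi_h$ and $W_j^2=\sum_hhw_{jh}^2$. A node lies in at most two cells of each bandwidth. Hence $|w_{jh}|\le C/h$ and $n'\sum_jW_j^2\le2|\widehat{\mathbf u}|^2$.

Because the bandwidths are dyadic, (B.2) gives

$$E\bar\Psi_j(t)^2\lesssim\sum_{h,h'}|w_{jh}w_{jh'}|\min(h,h')\lesssim W_j^2,\qquad\|\bar\Psi_j\|_\infty\lesssim1/r,$$

$$\{E\Psi_j'(t)^2\}^{1/2}\lesssim\sum_h|w_{jh}|h^{-1/2}\lesssim W_j/r,\qquad\|\Psi_j'\|_\infty\lesssim1/r^2.$$

For a unit vector $\mathbf e$, the variable $\mathbf x^{\mathrm T}\mathbf e$ is a bounded multiple of $t$ plus a Gaussian variable of bounded variance that is independent of $t$. As $\bar\Psi_j$ is nonincreasing in $|t|$, association gives $E\{\bar\Psi_j(t)^2|t|^d\}\le E\bar\Psi_j(t)^2\,E|t|^d$. Therefore

$$E|Y\Psi_j(t)\mathbf x^{\mathrm T}\mathbf e|^d\le d!\,C^dW_j^2r^{2-d}.$$

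Apply Bernstein's inequality to $V$, and to $\mathbf U$ on the nets of Section A. Since $W\ge k^{1/2}/r$, with probability at least $1-CN^{-3}$,

$$|\mathbf U-E\mathbf U|_*\lesssim Wk^{1/2},\qquad|V-EV|\lesssim Wk^{1/2}/r.$$

By Lemma 1, $E\mathbf U=\boldsymbol\Sigma\mathbf v$, where $\mathbf v=\Gamma\boldsymbol\beta+(EV)\mathbf b$ and $\Gamma=\widehat{\mathbf u}^{\mathrm T}\mathbf u$. The vector $\mathbf v$ is $2s$-sparse. The moment bound with $d=2$ gives $|\mathbf v|\lesssim n'\sum_jW_j\lesssim N^{1/2}W$. Lemma 2 thus yields $|\mathrm{LS}(\mathbf U)-\mathbf v|\lesssim Wk^{1/2}$.

With $\Gamma'=\Gamma+EV-V$, we have

$$\mathrm{LS}(\mathbf U)-V\mathbf b-\Gamma'\boldsymbol\beta=\{\mathrm{LS}(\mathbf U)-\mathbf v\}+(EV-V)(\mathbf b-\boldsymbol\beta).$$

Hence, by (A.2),

$$|\mathbf z-\Gamma'\boldsymbol\beta|\lesssim Wk^{1/2},\qquad|\mathbf z|\ge\Gamma-CWk^{1/2}/r. \tag{B.5}$$

*Step 3: the radius.* By (A.2) and (B.5), for large $K_4$ one of $\pm\mathbf z/|\mathbf z|$ is within $r'$ of $\boldsymbol\beta$. If $r'<r\le1/2$, that vector has positive inner product with $\mathbf b$, so the stage selects it. This proves the first claim.

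Let $C_1$ be large. If $|\mathbf u|\le C_1k^{1/2}/r$, the second claim follows from $r_+\le r$. Otherwise (B.4) gives $W\lesssim|\mathbf u|$ and $\Gamma\gtrsim|\mathbf u|^2$, and then (B.5) gives $|\mathbf z|\gtrsim|\mathbf u|^2$. Thus $r_+\le r'\lesssim1/N+k^{1/2}/|\mathbf u|$. The term $1/N$ is absorbed because $|\mathbf u|^2\lesssim N/r\le N^2$. $\square$

### B.2 Information that survives screening

In $L^2(0,\infty)$, put $\varphi_j(y)=\nu_j^{1/2}e^{-(\tau_j+r/2)y}$. Then

$$Q_r(B)=\Big\|\sum_{j\in B}\varphi_j\Big\|,\qquad\|\varphi_j\|^2\le\frac{\nu_j}{\tau_j+r}. \tag{B.6}$$

In particular, $Q_r$ is monotone and subadditive.

**Lemma 4.** Let $\Theta=|\mathbf u|^2+L/r^2$. With conditional probability at least $1-CN^{-3}$, we have $\alpha^2J_\Lambda(r)\lesssim\Theta$. If some $q_j<1/2$, this holds with $Q_r(A_0)$ deleted.

*Proof.* By (B.1), $n'\gamma^2\asymp\alpha\nu_j$ for a node $j$ with label $\gamma$. Put $\zeta_\gamma=n'\gamma^2h_\gamma$. The definition of $h_\gamma$ gives

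$$\max\big\{r,\min(1,K_3/(n'\gamma^2))\big\}\le h_\gamma\le2\max\{r,K_3/(n'\gamma^2)\}. \tag{B.7}$$

*Step 1: errors of the tests.* Call a test *erroneous* if its statistic deviates from its mean by at least $\theta/2$. If a node runs any test, then $\zeta_\gamma\ge K_3$. Its test at $h=2^ih_\gamma$ then uses at least $n'2^{-i/2}/8$ measurements, since $n'2^{-i/2}\ge n'h_\gamma\ge K_3/\gamma^2\ge4$. By (B.3), for large $K_3$ the probability that the node has an erroneous test is at most

$$\sum_{i\ge0}2\exp(-c2^{i/2}\zeta_\gamma)\le e^{-c_1\zeta_\gamma}/8.$$

Suppose indicators $B_i$ and predictable weights $y_i\ge0$ satisfy $\mathbb P(B_i=1\mid\text{past})\le e^{-y_i}/8$. Then $E(e^{y_iB_i}\mid\text{past})\le e^{y_i/8}$. By Markov's inequality, $\sum y_iB_i\le\sum y_i/8+3L$ with probability at least $1-N^{-3}$.

Rescaling gives the following. Attach nonnegative predictable weights, each at most $C\zeta_\gamma/r^2$, either to the tests or to the nodes that run tests. Then, with probability at least $1-N^{-3}$,

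$$\text{weight of those with an error}\ \le\ \tfrac18(\text{total weight})+CL/r^2. \tag{B.8}$$

We use (B.8) four times.

*Step 2: survivors carry information.* Define

$$\Omega=\sum_\gamma\sum_{h\in\mathcal H,\,h\ge h_\gamma}\frac{n'\gamma^2|S_\gamma(h)|}{h}.$$

Call $j\in S_\gamma(h)$ *false at $h$* if $\lambda_h\mu_j(h)/\gamma<\theta/2$. Let $\Omega_F$ be the part of $\Omega$ contributed by false nodes. Lemma 1 and (B.1) show that $\mu_j(h)/\gamma\ge0$ always, and that

$$\lambda_h\mu_j(h)/\gamma\ge2\theta\qquad(h\in\mathcal H,\ h\ge\tau_j). \tag{B.9}$$

So no node is false at $h=1$. A node that is false at $h\in[h_\gamma,1)$ belongs to $S_\gamma(2h)$ and has an erroneous test at $h$.

Reveal the tests in decreasing order of bandwidth. Give the test of node $j$ at $h$ the weight $(n'\gamma^2/h)1\{j\in S_\gamma(2h)\}$. This weight is predictable and at most $\zeta_\gamma/r^2$, and the total weight is at most $2\Omega$. By (B.8), $\Omega_F\le\Omega/4+CL/r^2$.

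A cell with $D$ members, $F$ of them false, satisfies

$$u_a^2\gtrsim\frac{n'\gamma^2(D-F)^2}{Dh}\ge\frac{n'\gamma^2(D-2F)}{h}.$$

Summing gives $|\mathbf u|^2\ge c(\Omega-2\Omega_F)$. Hence

$$\Omega\lesssim\Theta. \tag{B.10}$$

*Step 3: resolved nodes.* Call a non-weak node *retained* if none of its tests is erroneous. By (B.9), a retained node $j$ lies in $S_\gamma(h)$ for every $h\in\mathcal H$ with $h\ge\tau_j$. Consider weights $y_j\ge0$ on the non-weak nodes, fixed before screening, with $y_j\lesssim\zeta_\gamma/r^2$ at every node that runs a test. Then (B.8) gives

$$\sum_jy_j\lesssim\sum_{j\text{ retained}}y_j+L/r^2. \tag{B.11}$$

Put $\iota_j=\nu_j/(\tau_j+r+1/\nu_j)$. By (B.7), the smallest $h\in\mathcal H$ with $h\ge\max(\tau_j,h_\gamma)$ satisfies $n'\gamma^2/h\gtrsim\alpha^2\iota_j$. A retained node therefore contributes at least $c\alpha^2\iota_j$ to $\Omega$. The weights $y_j=\alpha^2\iota_j$ are admissible, because $\alpha\nu_j/r\lesssim\zeta_\gamma/r^2$. By (B.10) and (B.11),

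$$\alpha^2\sum_{j\notin A_0}\iota_j\lesssim\Theta. \tag{B.12}$$

For $j\in R$, we have $\nu_j/(\tau_j+r)\le2\iota_j$. This bounds the first term of (3.1).

*Step 4: retained unresolved nodes.* Let $B_{\nu\gamma}$ be the set of retained nodes of $A_\nu$ with label $\gamma$, and put $D_\gamma=|S_\gamma(h_\gamma)|$. Sums over $(\nu,\gamma)$ run over the nonempty $B_{\nu\gamma}$. By (B.1), each $\gamma$ occurs with $O(1)$ values of $\nu$.

For $j,l\in B_{\nu\gamma}$ and large $K_3$, (B.7) gives $\tau_j,\tau_l\le1/\nu\le h_\gamma$. So the smallest $h\in\mathcal H$ with $h\ge\max(\tau_j,\tau_l)$ is at most $h_\gamma$, and it is also at most $2(\tau_j+\tau_l+r)$. Since $S_\gamma(h)=S_\gamma(h_\gamma)$ for $h\le h_\gamma$, (B.9) yields

$$\sum_{h\le h_\gamma}u_{(S_\gamma(h),h)}^2\gtrsim\frac{\alpha\nu}{D_\gamma}\sum_{h\le h_\gamma}\frac{|\{j\in B_{\nu\gamma}:\tau_j\le h\}|^2}{h}\gtrsim\frac{\alpha Q_r(B_{\nu\gamma})^2}{D_\gamma}. \tag{B.13}$$

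Also $n'\gamma^2/h_\gamma\gtrsim\alpha^2\eta_\nu$ by (B.7). Together with (B.10) and the disjointness of the sets $S_\gamma(h_\gamma)$, this gives

$$\sum_{\nu,\gamma}\frac{Q_r(B_{\nu\gamma})^2}{D_\gamma}\lesssim\frac\Theta\alpha,\qquad\sum_{\nu,\gamma}\eta_\nu D_\gamma\lesssim\frac\Theta{\alpha^2},\qquad\sum_{\nu,\gamma}D_\gamma\lesssim m.$$

The Cauchy–Schwarz inequality now removes the unknown sizes $D_\gamma$:

$$\sum_{\nu,\gamma}\eta_\nu^{1/2}Q_r(B_{\nu\gamma})\lesssim\alpha^{-3/2}\Theta,\qquad\sum_{\nu,\gamma}Q_r(B_{\nu\gamma})\lesssim(m\Theta/\alpha)^{1/2}. \tag{B.14}$$

*Step 5: all unresolved nodes.* For $j\in A_\nu$, let $\varpi_j$ be the inner product of $\varphi_j$ with the unit vector in the direction of $\sum_{l\in A_\nu}\varphi_l$. By (B.6),

$$0\le\varpi_j\le(\nu/r)^{1/2},\qquad\sum_{j\in A_\nu}\varpi_j=Q_r(A_\nu),\qquad\sum_{j\in B_{\nu\gamma}}\varpi_j\le Q_r(B_{\nu\gamma}).$$

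Apply (B.11) with $y_j=\alpha\eta_\nu^{1/2}\varpi_j\le\alpha\nu/r$, and use (B.14). This gives $\alpha^2\sum_\nu\eta_\nu^{1/2}Q_r(A_\nu)\lesssim\Theta$, which bounds the second term of (3.1).

Next let $Q_+=\sum_{\nu>\Lambda}Q_r(A_\nu)$ and take $y_j=\alpha^{1/2}\varpi_j/r$. These weights are admissible, since $y_j\lesssim\zeta_\gamma^{1/2}/r^2$ and $\zeta_\gamma\ge1$ at nodes that run tests. By (B.11) and (B.14),

$$\alpha Q_+^2/m\lesssim\Theta+L^2/(mr^2).$$

If $m\ge L$, the right side is $O(\Theta)$. If $m<L$, we use instead $\nu/r\le2\eta_\nu+1/r^2$, and $\eta_\nu\le2\iota_j$ for $j\in A_\nu$. With (B.6), these give

$$Q_+^2/m\le\sum_{\nu>\Lambda}|A_\nu|\,\nu/r\le4\sum_{j\notin A_0}\iota_j+L/r^2.$$

By (B.12), $\alpha^2Q_+^2/m\lesssim\Theta$ in both cases.

*Step 6: weak nodes.* If all $q_j\ge1/2$, then all $\mu_j(h)\ge0$. By Lemma 1, the cells containing all nodes give, as in (B.13),

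$$|\mathbf u|^2\gtrsim\frac{n'}m\sum_{h\in\mathcal H}\frac1h\Big(\sum_{j\in A_0:\,\tau_j\le h}g_j\Big)^2\gtrsim\frac{\alpha Q_r(A_0)^2}m.$$

Together with Step 5, this bounds the third term of (3.1). $\square$

### B.3 Completion of the proof

By induction, Lemmas 3 and 4 apply at every stage. The total failure probability is at most $C(m+T)N^{-3}\le1/N$, since (A4) makes $N$ large. On the remaining event, $|\mathbf b_T-\boldsymbol\beta|\le r_T\le r_0$, and Proposition 1 gives the second bound in the theorem.

At stage $\ell$, we have $\alpha\ge1/\{48(T-\ell+1)^2\}$. The two lemmas give

$$\alpha^2J_\Lambda(r_{\ell-1})\lesssim|\mathbf u|^2+L/r_{\ell-1}^2\lesssim k/r_\ell^2.$$

If $r_{\ell-1}\ge\rho_\Lambda$, the monotonicity of $rJ_\Lambda(r)$ gives $J_\Lambda(r_{\ell-1})\ge k/(r_{\ell-1}\rho_\Lambda)$. Then $r_\ell^2\lesssim r_{\ell-1}\rho_\Lambda/\alpha^2$. If $r_{\ell-1}<\rho_\Lambda$, then $r_\ell<\rho_\Lambda$. In both cases, $x_\ell=\max\{0,\log(r_\ell/\rho_\Lambda)\}$ satisfies

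$$x_\ell\le x_{\ell-1}/2+C+2\log(T-\ell+1).$$

It follows that

$$x_T\le2^{-T}x_0+\sum_{i\ge0}2^{-i}\{C+2\log(i+1)\}\le2^{-T}x_0+C.$$

Finally, $\eta_\nu\le\nu/(\tau_j+r)$ for $j\in A_\nu$, so (B.6) gives $J_\Lambda(r)\le2I(r)\le2c_0N/r$. Thus $\rho_\Lambda\ge1/(2c_0N)$ and $x_0\le\log N$. $\square$

## C. Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** Use the threshold $\Lambda=1$, and let $r=c_2\min\{\rho_1(\mathcal A),1\}$ for a small constant $c_2\le1/2$.

*Step 1: a random network.* Realize a sensor of type $(g,\tau)$ by taking $2q-1=3g/2$ and $\varepsilon\sim\mathcal N(0,\tau^2/4)$. For $g>0$, its gain is

$$(3g/2)(2/\pi)^{1/2}(1+\tau^2/4)^{-1/2}\in[g,2g),$$

so its grade is $g$. Its link $f(t)=E(Y\mid\mathbf x^{\mathrm T}\boldsymbol\beta=t)$ equals $(3g/2)\{2\Phi(2t/\tau)-1\}$, read as $(3g/2)\mathrm{sign}(t)$ when $\tau=0$. Here $\Phi$ is the standard normal distribution function. With $\|\cdot\|_\phi$ the standard Gaussian $L^2$ norm,

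$$|f|\le3/4,\qquad\|f-(3g/2)\mathrm{sign}\|_\phi^2\lesssim g^2\tau.$$

Let $Q_+=\sum_{\nu>1}Q_r(A_\nu)$. For each nonempty $A_\nu$ with $\nu>1$, put

$$d_\nu=\frac{Q_r(A_\nu)}{\eta_\nu^{1/2}+4Q_+/m},\qquad\text{so that}\quad\sum_\nu d_\nu\le m/4.$$

We form $m$ sensors, arranged in blocks as follows.

- Each resolved sensor is a block by itself.
- Each such $A_\nu$ forms a block together with $\lfloor d_\nu\rfloor$ *decoys* of the same grade and with $\tau=1/\nu$.
- The last block consists of $A_0$ and enough sensors with $g=0$ to bring the total to $m$. It has at least $m/4$ members.

Give each block a fixed set of nodes. Assign its sensors to these nodes by a uniformly random bijection, independently across blocks. Let $\pi(j)$ denote the sensor at node $j$. Every resulting model belongs to $\mathcal P(\mathcal A)$.

Any two links in the same block satisfy

$$n\|f_l-f_{l'}\|_\phi^2\le C. \tag{C.1}$$

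Indeed, $ng^2\tau\le1$ in the blocks with decoys, and $ng^2\le1$ in the last block.

The block $B$ containing $A_\nu$ has at least $d_\nu$ members. By subadditivity, $Q_r(B)^2/|B|\le2Q_r(A_\nu)^2/d_\nu+2d_\nu\eta_\nu$. Substituting $d_\nu$ and summing over all blocks gives

$$\sum_BQ_r(B)^2/|B|\lesssim J_1(r). \tag{C.2}$$

*Step 2: Fisher information after smoothing.* For $0\le\delta\le1/2$, let

$$f_{l,\delta}(t)=Ef_l\{(1-\delta^2)^{1/2}t+\delta Z\},\qquad Z\sim\mathcal N(0,1).$$

This smoothing contracts $\|\cdot\|_\phi$, so it preserves (C.1). For $\mathbf y\in\{\pm1\}^N$ and $\mathbf t\in\mathbb R^N$, define

$$p_\delta(\mathbf y\mid\mathbf t)=E_\pi\prod_{i,j}\frac{1+y_{ij}f_{\pi(j),\delta}(t_{ij})}2.$$

Draw $\mathbf t\sim\mathcal N(\mathbf 0,\mathbf I_N)$ independently of $\pi$, and draw the responses from the smoothed links. For $\delta>0$, let $F(\delta)=E|\nabla_{\mathbf t}\log p_\delta(\mathbf Y\mid\mathbf t)|^2$. We claim that

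$$F(\delta)\lesssim\sum_BQ_\delta(B)^2/|B|. \tag{C.3}$$

Fix a measurement $(i,j)$ whose node belongs to block $B$. Let $\mathcal D$ consist of all other pairs $(t,Y)$, and put $w_l=\mathbb P\{\pi(j)=l\mid\mathcal D\}$. Denote by $P$, $P_l$ and $P^\pi$ the distributions of $\mathcal D$ unconditionally, given $\pi(j)=l$, and given $\pi$. Bayes' formula gives

$$Ew_l^2=|B|^{-2}\int(dP_l)^2/dP.$$

Draw $\pi$ conditionally on $\pi(j)=l$. Form $\pi'$ by exchanging the sensor at $j$ with the sensor at a uniformly chosen node of the block, possibly $j$ itself. Then $\pi'$ has the unconditional distribution. By joint convexity of $(x,y)\mapsto x^2/y$,

$$\int(dP_l)^2/dP\le E\int(dP^\pi)^2/dP^{\pi'}.$$

The product measures $P^\pi$ and $P^{\pi'}$ differ in at most $2n$ factors. For a factor with links $f$ and $\tilde f$, the $\chi^2$ divergence is $E\{(f-\tilde f)^2/(1-\tilde f^2)\}$, which is at most $C/n$ by (C.1). The last integral is therefore at most $(1+C/n)^{2n}\le e^{2C}$. By Cauchy–Schwarz,

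$$E(w_lw_{l'})\lesssim|B|^{-2}. \tag{C.4}$$

Let $\bar f=\sum_lw_lf_{l,\delta}$. The $(i,j)$ coordinate of $\nabla\log p_\delta$ is $Y_{ij}\bar f'(t_{ij})/\{1+Y_{ij}\bar f(t_{ij})\}$, whose denominator is at least $1/4$. The variable $t_{ij}$ is independent of $\mathcal D$. Moreover,

$$f_{l,\delta}'(t)=3g_l(1-\delta^2)^{1/2}\phi_{\varsigma_l}\{(1-\delta^2)^{1/2}t\},\qquad\varsigma_l^2=\tau_l^2/4+\delta^2.$$

Since $\int\phi_\varsigma\phi_{\varsigma'}\le(\varsigma^2+\varsigma'^2)^{-1/2}$, we obtain

$$0\le E\{f_{l,\delta}'(t_{ij})f_{l',\delta}'(t_{ij})\}\lesssim\frac{g_lg_{l'}}{\tau_l+\tau_{l'}+\delta}.$$

By (C.4), this coordinate has second moment at most $CQ_\delta(B)^2/(n|B|^2)$. Summing over the $n|B|$ measurements of each block proves (C.3).

*Step 3: a divergence bound.* By the Varshamov–Gilbert bound (Massart, 2007, Lemma 4.10), there is a $1/2$-separated set $\mathcal V$ of $(s-1)$-sparse unit vectors orthogonal to $\mathbf e_1$ with $\log|\mathcal V|\ge cs\log(ep/s)$. Put $\boldsymbol\beta_{\mathbf v}=(1-r^2)^{1/2}\mathbf e_1+r\mathbf v$.

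Let $\mathbb P_{\mathbf v}$ be the distribution of the sensing matrix $\mathbf X$ and the responses $\mathbf Y$ under the signal $\boldsymbol\beta_{\mathbf v}$, averaged over $\pi$. Under $\mathbb P_{\mathbf v}$, the distribution of $\mathbf Y$ given $\mathbf X$ is $p_0(\cdot\mid\mathbf X\boldsymbol\beta_{\mathbf v})$. Its distribution given only $\mathbf X\mathbf e_1$ is $p_r(\cdot\mid\mathbf X\mathbf e_1)$.

Let $\mathbb P_\circ$ have the same distribution of $\mathbf X$, with $\mathbf Y$ drawn from $p_r(\cdot\mid\mathbf X\mathbf e_1)$. It does not depend on $\mathbf v$, and

$$\mathrm{KL}(\mathbb P_{\mathbf v}\,\|\,\mathbb P_\circ)=H(r)-H(0),\qquad H(\delta)=-\sum_{\mathbf y}E\{p_\delta(\mathbf y\mid\mathbf t)\log p_\delta(\mathbf y\mid\mathbf t)\}.$$

We use de Bruijn's identity for the Ornstein–Uhlenbeck semigroup $(\mathsf P_u)$ (Bakry, Gentil and Ledoux, 2014, Proposition 5.2.2). For $f$ bounded away from zero and infinity, and $u>0$,

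$$\frac{d}{du}E(\mathsf P_uf\log\mathsf P_uf)=-E\frac{|\nabla\mathsf P_uf|^2}{\mathsf P_uf}.$$

Here $8^{-N}\le p_0\le1$ and $p_\delta(\mathbf y\mid\cdot)=\mathsf P_up_0(\mathbf y\mid\cdot)$ with $e^{-2u}=1-\delta^2$. Hence $H'(\delta)=\delta F(\delta)/(1-\delta^2)$ for $\delta>0$. The function $H$ is continuous at zero by dominated convergence.

Since $\delta Q_\delta(B)^2$ is nondecreasing in $\delta$, (C.3) and (C.2) give

$$\mathrm{KL}(\mathbb P_{\mathbf v}\,\|\,\mathbb P_\circ)\lesssim\int_0^r\delta\sum_B\frac{Q_\delta(B)^2}{|B|}\,d\delta\lesssim r^2J_1(r)\le c_2k\le2c_2s\log(ep/s).$$

*Step 4: Fano's inequality.* If all these divergences are at most $K$, any rule for identifying a uniformly drawn $\mathbf v$ errs with probability at least $1-(K+\log2)/\log|\mathcal V|$. This is at least $1/2$ when $c_2$ is small and $s\log(ep/s)\ge C$. The signals $\boldsymbol\beta_{\mathbf v}$ are $r/2$-separated. Every estimator therefore has error at least $r/4$ with probability at least $1/2$, for some $\mathbf v$ and some assignment $\pi$. This proves the first claim.

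For the second claim, use no decoys, give all unlisted sensors $g=0$, and make every sensor its own block. The assignment is then deterministic and may be disclosed. The left side of (C.2) is at most $I(r)$, and the same argument applies with $\rho_{\rm or}$ in place of $\rho_1$. $\square$

**Proof of Corollary 1.** Every model in $\mathcal P(\mathcal A)$ has $\bar\kappa\ge\sum_ig_i/m$, so (A4) holds. Apply Theorem 1 with $T=\lceil\log_2L\rceil$, using the listed $\tau_i$ at the listed nodes. The unlisted nodes can only increase (3.1), so the error is $O(\min\{\rho_\Lambda(\mathcal A),1\})$ uniformly over the class. In case (a), $\rho_{C_0L}(\mathcal A)=\rho_1(\mathcal A)$, and Theorem 2 gives the matching lower bound.

For (b), choose an integer $\Lambda\asymp L$ with $\Lambda\ge C_0\log(\Lambda N)$, and take $\Lambda n$ measurements per node. This changes $k$ by a bounded factor. Let $\widetilde J$ denote (3.1) for the list $\mathcal A$ with this sample size and threshold $\Lambda$.

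Compared with $J_1$, all strengths are multiplied by $\Lambda$. The weak set is unchanged, and resolved sensors stay resolved. Each $A_\nu$ splits into a part that stays unresolved and a part $A_\nu''$ that becomes resolved. In terms of the original strengths, put $I''=\sum_\nu\sum_{j\in A_\nu''}\nu/(\tau_j+r)$. By (B.6) and $\eta_\nu\le\nu/(\tau_j+r)$,

$$\sum_\nu\eta_\nu^{1/2}Q_r(A_\nu'')\le I'',\qquad\frac1m\Big\{\sum_\nu Q_r(A_\nu'')\Big\}^2\le I''.$$

Subadditivity of $Q_r$ now gives $J_1(r)\le3\widetilde J(r)$ for all $r$. Since $r\widetilde J(r)$ is nondecreasing, the corresponding rate is $O\{\rho_1(\mathcal A)\}$, and Theorem 1 completes the proof. $\square$
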